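# A Short Optimality Proof for Average Reward Optimization with Multiple Discount Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinke, Uchibe and Doya proved that discounted Q-learning with a suitable discount factor maximizes the average reward of an episode in deterministic tasks that reward only the arrival at a goal. Their Average Reward Independent Gamma Ensemble (AR-IGE) rests on this theorem. We prove it with one inequality. The discounted value of a path is its average reward times a weight that depends only on its length, and the discount factor can be chosen so that the best path also has the largest weight. The argument needs no dominance relation, crossing points or case analysis, and it gives an explicit interval of suitable discount factors. We also verify the module selection of the AR-IGE and obtain an explicit number of modules that suffices for optimality.

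**Keywords:** reinforcement learning, average reward, discount factor, Q-learning, modular

## 1 Introduction

An episode whose only reward $r$ arrives after $n+1$ steps can be judged by (a) its discounted reward or (b) its average reward:

$$\text{(a)}\ \ \gamma^n r\ , \qquad \text{(b)}\ \ \frac{r}{n+1}\ , \tag{1}$$

where $\gamma\in(0,1)$. Q-learning optimizes (a). Reinke, Uchibe and Doya [7] showed that, in a deterministic task with a given start state, it also optimizes (b) for some $\gamma$. Their AR-IGE learns with many discount factors at once and uses the learned values to pick a good one.

We give a shorter proof, based on the identity

$$\gamma^n r=\frac{r}{n+1}\cdot(n+1)\gamma^n\ .$$

The optimal path maximizes the first factor by definition. The second factor rises and then falls with $n$, and $\gamma$ controls where it peaks. If the peak is placed at the optimal path, that path maximizes both factors and hence their product.

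Section 2 discusses earlier work, and Sections 3 and 4 recall the tasks and the algorithm. Section 5 contains the proof. Section 6 marks its limits with two examples.

## 2 Related Work

The proof in [7] first removes dominated paths and sorts the others. It computes the discount factor at which the values of two paths cross, and treats separately an optimal path that is first, last or intermediate in the order. The intermediate case compares two crossing points through estimates of fractional powers and logarithms. None of these steps is needed here. The endpoints of our interval are special cases of those estimates, but the interval is not stated in [7]. The algorithm, the notion of a choice, and Theorem 2 with its calculation are taken from that paper.

The ensemble is also the subject of Reinke's thesis [5], of which we have seen only the front matter. His later paper [6] refers to [7] for the optimality proof. We know of no other proof.

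In continuing tasks, discount factors close enough to 1 maximize the long-run average reward, and Boone [1] bounds the threshold. This does not settle the episodic problem, in which such factors favor the largest goal reward however distant it is. Fedus et al. [2] connect the two criteria of Eq. 1 through $\int_0^1\gamma^n\,d\gamma=1/(n+1)$. They combine values over many discount factors, whereas the present problem asks for a single factor.

The ratio test that locates the peak of $(n+1)\gamma^n$ is the textbook calculation of the mode of a negative binomial distribution (see [3] for this distribution). Reading $1/(1-\gamma)$ as an effective horizon is also standard. Samiei et al. [8], for example, observe experimentally that the best horizon grows as rewards become more dispersed.

## 3 Goal-Only-Reward MDPs

As in [7], we consider a finite Markov decision process (MDP) with deterministic transitions. An episode begins in a non-goal state $s$ and stops on entering a goal state $g$, which pays $R(g)\ge 0$. All other transitions pay nothing. The objective is the average reward of the episode (Eq. 1b). An episode that never stops has discounted and average reward 0.

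Let $Q^*_\gamma$ be the optimal Q-function for the discount factor $\gamma$, and let $V_\gamma(s)=\max_a Q^*_\gamma(s,a)$. We use one standard fact about finite discounted MDPs [4, Ch. 6]: $V_\gamma(s)$ is the largest discounted reward obtainable from $s$, and every policy that is greedy for $Q^*_\gamma$ obtains it.

## 4 The Average Reward Independent Gamma Ensemble

The AR-IGE runs one Q-learning module for each of the discount factors $0<\gamma_1<\dots<\gamma_M<1$. From the values of two modules it computes a length estimate and a score:

$$n_s(\gamma_a,\gamma_b)=\frac{\log V_{\gamma_b}(s)-\log V_{\gamma_a}(s)}{\log\gamma_b-\log\gamma_a}\ , \tag{2}$$

$$\bar r_s(\gamma_a,\gamma_b)=\frac{V_{\gamma_a}(s)}{\gamma_a^{\,n_s}\,(n_s+1)}=\frac{V_{\gamma_b}(s)}{\gamma_b^{\,n_s}\,(n_s+1)}\ . \tag{3}$$

Here $n_s=n_s(\gamma_a,\gamma_b)$, and the two fractions in Eq. 3 are equal by Eq. 2.

Following the test in [7, Sect. 5.3], a pair $(\gamma_i,\gamma_{i+1})$ is *accepted* if its length estimate equals that of an adjacent pair. The algorithm finds an accepted pair $(\gamma_i,\gamma_{i+1})$ with the highest score and follows the greedy policy of module $\gamma_i$. Ties between scores are left open in [7]. We resolve them in favor of the largest $i$, and Section 6 shows that some such rule is necessary. Optimality refers to this behavior without exploratory moves.

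## 5 Optimality

The assumptions are those of [7]: (a) each module has converged to $Q^*_\gamma$, (b) $M$ is sufficiently large, and (c) the discount factors are evenly spaced, which we write as $\gamma_i=i/(M+1)$.

We first show that optimal discount factors exist (Theorem 1) and then that the average reward of a module can be read from the values (Theorem 2). These are the two theorems of [7], with the same numbering. Theorem 3 concludes that the selected module is optimal.

### 5.1 Preliminaries

Fix the start state $s$. Each reachable goal with a positive reward $r$ defines a *choice* $(r,n)$, where $n+1$ is the length of a shortest path to that goal. Let $C(s)$ be the finite set of choices. If it is empty, all policies earn 0 and all are optimal, so we assume from now on that it is not.

Under both criteria of Eq. 1, a detour lowers a positive value, and an unrewarded episode is worse than any choice. The optimal discounted reward and the optimal average reward are therefore

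$$V_\gamma(s)=\max_{(r,n)\in C(s)}\gamma^n r>0\ ,\qquad \rho^*=\max_{(r,n)\in C(s)}\frac{r}{n+1}\ . \tag{4}$$

A choice that attains the first maximum is an *outcome* of $\gamma$. Every greedy episode of $Q^*_\gamma$ realizes an outcome of $\gamma$. Let $(r^*,n^*)$ be any choice that attains the second maximum. It need not be unique.

### 5.2 Existence of the Optimal Average Reward Policy

**Theorem 1.** *For every discount factor in the nonempty interval*

$$I=\left(\frac{n^*}{n^*+1}\ ,\ \frac{n^*+1}{n^*+2}\right)\subset(0,1)\ ,$$

*the only outcome is $(r^*,n^*)$. Hence, for $\gamma\in I$, every greedy policy of $Q^*_\gamma$ maximizes the average reward of an episode from $s$.*

*Proof.* Let $\gamma\in I$ and $w_n=(n+1)\gamma^n$. The ratio $w_{n+1}/w_n=\gamma\,\frac{n+2}{n+1}$ is above 1 for $n<n^*$ and below 1 for $n\ge n^*$. Thus $w_n$ has its unique maximum at $n^*$, and every choice $(r,n)$ satisfies

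$$\gamma^n r=\frac{r}{n+1}\,w_n\ \le\ \frac{r^*}{n^*+1}\,w_{n^*}=\gamma^{n^*}r^*\ .$$

All factors are positive, so equality forces $n=n^*$ and then $r=r^*$. ∎

The condition $\gamma\in I$ can be written as $n^*+1<1/(1-\gamma)<n^*+2$. The effective horizon should exceed the length of the optimal episode by less than one step.

### 5.3 Identification of the Optimal Policy

It remains to recognize an optimal module from the values.

**Theorem 2.** *If distinct discount factors $\gamma_a,\gamma_b$ share an outcome $(r,n)$, then $n_s(\gamma_a,\gamma_b)=n$ and $\bar r_s(\gamma_a,\gamma_b)=r/(n+1)$.*

*Proof.* Substitute $V_{\gamma_a}(s)=\gamma_a^n r$ and $V_{\gamma_b}(s)=\gamma_b^n r$ into Eq. 2 and Eq. 3. ∎

A pair without a common outcome can have a misleading score. It is stated without proof in [7] that the comparison with adjacent pairs detects this. The following lemma supplies the argument.

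**Lemma 1.** *Let $\gamma_a<\gamma_b<\gamma_c$ with $n_s(\gamma_a,\gamma_b)=n_s(\gamma_b,\gamma_c)$, and let $(r,n)$ be any outcome of $\gamma_b$. Then both pairs have the score $r/(n+1)$.*

*Proof.* By Eq. 4, $V_\gamma(s)\ge\gamma^n r$ for all $\gamma$, with equality at $\gamma_b$. Eq. 2 then gives

$$n_s(\gamma_a,\gamma_b)\ \le\ n\ \le\ n_s(\gamma_b,\gamma_c)\ .$$

So both estimates equal $n$, and Eq. 3, evaluated with $V_{\gamma_b}(s)=\gamma_b^n r$, gives both scores. ∎

**Theorem 3.** *If $I$ contains at least three of the factors $\gamma_i$, every greedy policy of the module selected by the AR-IGE has average reward $\rho^*$ from $s$. For $\gamma_i=i/(M+1)$, this holds whenever $M\ge 3(n^*+1)(n^*+2)$.*

*Proof.* By Theorems 1 and 2, three consecutive factors in $I$ form two accepted pairs with score $\rho^*$. By Lemma 1, no accepted pair has a higher score. Hence the selected pair $(\gamma_i,\gamma_{i+1})$ has score $\rho^*$.

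If its length estimate agreed with that of the next pair, the next pair would be accepted with the same score by Lemma 1, contrary to the tie rule. So it agrees with that of $(\gamma_{i-1},\gamma_i)$. Lemma 1 with $\gamma_b=\gamma_i$ now shows that every outcome of $\gamma_i$ has average reward $\rho^*$.

Finally, $I$ has length $1/((n^*+1)(n^*+2))$. For the stated $M$ this exceeds $3/(M+1)$, so $I$ contains three of the factors. ∎

A shortest path repeats no state, so $n^*+2\le|S|$, where $S$ is the state set. An ensemble with $M\ge3|S|^2$ is therefore optimal from all start states at once.

## 6 Examples

The first example shows that $I$ cannot be extended beyond its endpoints if only $n^*$ is known. For $\gamma>(n^*+1)/(n^*+2)$ we have $w_{n^*+1}>w_{n^*}$. Consider a task with one competing goal, which lies one step farther away and has an average reward slightly below $\rho^*$. This goal has the larger discounted value, so module $\gamma$ is suboptimal. For $\gamma<n^*/(n^*+1)$, a competing goal one step closer has the same effect.

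The second example shows why ties between scores need a rule. Take the two choices $(1,0)$ and $(4,1)$, whose average rewards are 1 and 2. Both are outcomes of $\gamma=1/4$. Whenever 4 divides $M+1$, the pair that begins at $1/4$ is accepted with the optimal score 2, yet a greedy policy of module $1/4$ may realize $(1,0)$. Preferring the largest index avoids this module. Theorems 1 and 2 do not depend on the rule.

## 7 Conclusion

The theorem of Reinke, Uchibe and Doya follows from the fact that the weight $(n+1)\gamma^n$ can be made to peak at any prescribed $n$. The proof treats all paths alike and allows several optimal goals. It also locates the suitable discount factors, which turns the assumption $M\to\infty$ into a sufficient number of modules that is quadratic in the length of the optimal episode.
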